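# How to Rejoin the Expert in Offline Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperfect demonstrations can teach an imitator how to travel between states, even when they reveal nothing about the expert. Yue et al. (2024) turned this idea into a guarantee for deterministic dynamics. With unlimited recovery data, their bound on the expected imitation gap is $O((\delta+1)\sqrt{|\mathcal S|/n_e})$, where $n_e$ is the number of expert trajectories and $\delta$ is the spread of expert returns. We remove both the determinism of the dynamics and the dependence on $\delta$. If the agent can travel between expert states in $K$ expected steps, our policy has expected gap at most $2K|\mathcal S|/n_e$. This holds for every horizon $H$, every $n_e\ge1$ and every stationary deterministic expert, with no optimality or mixing assumption. When the routes are learned from $n_b$ unfiltered transitions with coverage parameter $\Lambda$, the gap is $\tilde O\big(\frac{|\mathcal S|}{n_e}(K+\frac{H\Lambda}{n_b})\big)$. A lower bound matches this rate up to one logarithm in the last term.

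## 1. Introduction

An offline imitator knows the expert's action only at demonstrated states. Elsewhere it must guess, and one wrong guess can spoil the rest of the episode. The error of Behavior Cloning (BC) therefore grows with the horizon.

Yue et al. (2024) proposed using imperfect data to lead the agent back to demonstrated states. Their main theorem shows that this can remove the explicit dependence on $H$ from the expert sample complexity. It relies on deterministic dynamics, under which one recovery at the first step is enough. It also charges each recovery the spread $\delta$ of expert returns, which can be as large as $H$.

This leaves a basic question: *can recovery data eliminate error compounding when the dynamics are stochastic and returns vary widely?* The natural extension of their policy cannot. It may be sent back again and again, and it avoids the rare states where the expert may earn most of its reward.

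We answer the question with a two-sided rule. The agent reads one demonstration alongside its own trajectory. It travels to the demonstration's current state whenever *either* of the two enters an unfamiliar state. Because the rule treats them alike, the agent's imitation steps have exactly the expert's state distribution, averaged over the data. Only the travel time is lost. Our contributions are the following.

- We bound the expected gap by $2K|\mathcal S|/n_e$ under stochastic dynamics (Theorem 4.2 and Corollary 4.3). Even one demonstration gives a gap that does not grow with $H$.
- We learn the routes from unfiltered imperfect data, which need not contain any expert action (Theorem 4.8).
- We prove that the resulting rate is minimax optimal up to one logarithm (Theorem 5.1).

## 2. Related Work

Ross and Bagnell (2010) analyzed error compounding in BC. For time-dependent experts, Rajaraman et al. (2020) obtained the offline minimax rate $|\mathcal S|H^2/n_e$. With known dynamics, they proved an upper bound of order $|\mathcal S|H^{3/2}/n_e$ and a lower bound of order $|\mathcal S|H/n_e$; see also Rajaraman et al. (2021). For the stationary deterministic experts studied here, the analysis of Foster et al. (2024) gives BC the rate $\tilde O(|\mathcal S|H/n_e)$. Chang et al. (2021) and Li et al. (2023) use supplementary data that cover the expert's own state-action pairs, and their bounds remain polynomial in $H$.

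Horizon-free guarantees need further structure. Xu et al. (2022) obtain $O(\min\{1,\sqrt{|\mathcal S|/n_e}\})$ with known dynamics on a class of MDPs with bad absorbing states. Ciosek (2022) treats the average-reward setting, assuming a mixing expert and a reinforcement learning solver. Steering the agent toward expert states also underlies the methods of Cideron et al. (2023) and Shao et al. (2024). The closest result is that of Yue et al. (2024), which we restate in Section 3.

Several of our tools have precedents. Mimic-MD (Rajaraman et al., 2020) and replay estimation (Swamy et al., 2022) simulate the expert on familiar states and use held-out demonstrations for the remainder. Our rule performs a related split during the episode. Moving one particle onto another is the mechanism of Fleming–Viot systems (Burdzy et al., 2000), and our count of unfamiliar states is the leave-one-out count of Good (1953). Our planner is a form of pessimistic shortest-path planning (Yin et al., 2022), analyzed with the absorbing-state device of Agarwal et al. (2020). Zurek et al. (2025) study coverage of transient states in offline reinforcement learning. To our knowledge, the two-sided rule and the resulting rates are new.

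## 3. Background and Challenge

**Episodic Markov decision process.** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$ and initial distribution $\mu$. The transition kernel $T$ and the reward $R:\mathcal S\times\mathcal A\to[0,1]$ do not depend on time. We write $V^\pi$ for the expected return of $\pi$, and $T_{s,a}f$ for the mean of $f$ under $T(\cdot\mid s,a)$. The *diameter* is the maximum, over ordered pairs of states, of the least expected travel time from one to the other (Jaksch et al., 2010).

**Offline imitation learning.** The expert $\pi_e$ is stationary and deterministic. Let $q(s)$ be the probability that an expert trajectory visits $s$, and let $\mathcal S_e=\{s:q(s)>0\}$. The learner never observes rewards. It receives two independent datasets:

- $\mathcal D_e$ contains $n_e\ge1$ independent expert trajectories.
- $\mathcal D_b$ contains $n_b\ge1$ independent transitions, with $(s,a)\sim\nu$ and $s'\sim T(\cdot\mid s,a)$.

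One uniformly chosen transition from each of $n_b$ independent imperfect trajectories gives such a $\mathcal D_b$. The learned policy $\hat\pi$ may use memory. Its *gap* is $V^{\pi_e}-\mathbb E[V^{\hat\pi}]$, with the expectation taken over the data.

**The guarantee of Yue et al.** Define the initial missing mass $\omega(k)=\sum_s\mu(s)(1-\mu(s))^k$. Yue et al. assume deterministic dynamics and an optimal expert. They also assume $n_s$ supplementary transitions, each starting at an independent draw from $\mu$ and ending at a demonstrated initial state. Their policy copies the expert on demonstrated states and uses these transitions elsewhere. They bound its gap by

$$
H\omega(n_e+n_s)+(\delta+1)\sqrt{\omega(n_e)(1-\omega(n_s))}\le\frac{|\mathcal S|H}{e(n_e+n_s)}+(\delta+1)\sqrt{\frac{|\mathcal S|}{en_e}},\tag{1}
$$

where $\delta$ is the largest difference between expert returns from two initial states.

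**Challenge.** Neither the determinism nor the term $\delta$ can be removed by analyzing that policy more carefully.

**Proposition 3.1.** *Both statements below hold in MDPs of diameter one.*

*(a) For $H\ge5$ and $n_e=1$, there is a stochastic MDP with $O(\log H)$ states, one initial state and an optimal expert with the following property. Copying the expert on demonstrated states, and returning to the initial state from all others, has gap at least $(H-1)/6$.*

*(b) Let $n_e\ge3$. Any algorithm whose policies always copy the expert on demonstrated states has gap at least $H/(9(n_e+1))$ for some deterministic two-state MDP and some, possibly suboptimal, expert.*

The proof is in Appendix A.1. Part (b) shows that a horizon-free imitator must sometimes override an expert action that it knows.

## 4. Offline Imitation Learning by Rejoining a Demonstration

We first analyze the imitation rule for given routes, and then learn the routes from $\mathcal D_b$.

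### 4.1. Selection of Rejoining Times

Our design follows one principle, which Theorem 4.2 makes precise.

**Hypothesis 4.1.** The agent should rejoin a demonstration when either the agent or the demonstration enters an unfamiliar state.

For each state $z$, let $\sigma_z$ be a *controller*, meaning a policy intended to reach $z$.

> **Algorithm 1: Rejoin**
>
> Let $X_1,\dots,X_H$ be the states of the last demonstration. Let $\mathcal G_0$ be the set of states in the other $n_e-1$ demonstrations.
>
> For rounds $t=1,2,\dots$, until the episode ends:
>
> 1. Let $Y_t$ be the current state.
> 2. If $X_t\notin\mathcal G_{t-1}$ or $Y_t\notin\mathcal G_{t-1}$, raise an *alarm* and run $\sigma_{X_t}$ until the state is $X_t$.
> 3. Set $\mathcal G_t=\mathcal G_{t-1}\cup\{X_t\}$. The current state $Z_t$ now lies in $\mathcal G_t$. Play the demonstrated action $\pi_e(Z_t)$.

The round counter does not advance while a controller runs.

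**Theorem 4.2.** *Fix controllers and a set $\mathcal C\subseteq\mathcal S$. Suppose that for all $x,z\in\mathcal C$, the time $\tau$ that $\sigma_z$ takes from $x$ to $z$ satisfies $\mathbb E\min\{\tau,H\}\le K$. Then, for every reward function, Algorithm 1 satisfies*

$$
\big|V^{\pi_e}-\mathbb E[V^{\hat\pi}]\big|\le 2K\epsilon_e+2H\min\{\epsilon_e,\epsilon_c\},
$$

*where*

$$
\epsilon_e=\sum_s q(s)(1-q(s))^{n_e-1},\qquad \epsilon_c=\Pr(\text{an expert trajectory visits }\mathcal S\setminus\mathcal C).
$$

*Sketch of proof.* The alarm condition is symmetric in $X_t$ and $Y_t$, and an alarm makes the two states equal. The pair therefore stays exchangeable, so $Z_t$ has the law of $X_t$. Exchangeability also bounds the expected number of alarms by twice the expected number of new states in $X$. See Appendix A.2. ∎

**Corollary 4.3.** *If the assumption of Theorem 4.2 holds with $\mathcal C=\mathcal S_e$, then*

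$$
\big|V^{\pi_e}-\mathbb E[V^{\hat\pi}]\big|\le\frac{2K|\mathcal S|}{n_e}.
$$

*Thus $n_e\ge2K|\mathcal S|/\varepsilon$ suffices for gap $\varepsilon$. With known dynamics, $K$ can be taken to be the diameter.*

*Moreover, if $\pi_e$ lies in a known class $\Pi$ of stationary deterministic policies, a variant of the algorithm replaces $|\mathcal S|$ by the policy eluder dimension $d$.*

Here $d$ is the largest length of a sequence $(s_i,\pi_i)$ with $\pi_i\in\Pi$, $\pi_i(s_i)\ne\pi_e(s_i)$, and $\pi_i(s_j)=\pi_e(s_j)$ for all $j<i$ (Foster et al., 2021).

The same rule can be compared with (1) in its own setting.

**Proposition 4.4.** *Assume deterministic dynamics and supplementary transitions as in (1), all ending at $X_1$. Applying the alarm rule to initial states only gives, for any expert,*

$$
\big|V^{\pi_e}-\mathbb E[V^{\hat\pi}]\big|\le2H\omega(n_e+n_s-1)+2\omega(n_e-1)\le\frac{2|\mathcal S|H}{n_e+n_s}+\frac{2|\mathcal S|}{n_e}.
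$$

Both results are proved in Appendix A.3.

**Remark 4.5.** Omitting the Cauchy–Schwarz step in the proof of (1) already improves its second term to $(\delta+1)\omega(n_e)$. The new content of Proposition 4.4 is the removal of $\delta$. Prescribing the endpoint $X_1$ asks more of the data than (1) does. It asks nothing more of the dynamics, provided the transitions in (1) exist for every possible $\mathcal D_e$. Indeed, all demonstrations may start at any one initial state, so each initial state must then be one step from every other.

**Remark 4.6.** Like (1), our bounds average over the data. For an optimal expert, $V^{\pi_e}-V^{\hat\pi}$ is nonnegative, so Markov's inequality also bounds it in probability. For a suboptimal expert, individual datasets may give policies better or worse than the expert.

### 4.2. Learning Routes from Imperfect Data

We only require the imperfect data to cover some route to each target.

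**Definition 4.7.** A state $z$ is *$(K,\Lambda)$-reachable* from $x$ if some policy started at $s_0=x$, with hitting time $\tau$ of $z$, satisfies

$$
\mathbb E[\tau]\le K,\qquad \mathbb E\sum_{t<\tau}\frac1{\nu(s_t,a_t)}\le\Lambda.
$$

For example, a route using only pairs with $\nu(s,a)\ge1/(C|\mathcal S|)$ allows $\Lambda=C|\mathcal S|K$.

Let $N(s,a)$ be the counts in $\mathcal D_b$, and let $\hat T$ be the empirical kernel, with a self-loop where $N(s,a)=0$. Put $\iota=\log(7|\mathcal S|^2|\mathcal A|H^3)$. For a target $z$ and a cap $B\in\{1,\dots,H\}$, set $\beta(s,a)=6B\iota/\max\{N(s,a),1\}$ and solve

$$
U_B(z)=0,\qquad U_B(s)=\min\Big\{B,\ \min_a\big[1+\beta(s,a)+\hat T_{s,a}U_B\big]\Big\}\quad(s\ne z).\tag{2}
$$

Choose the smallest $B$ with $\max_sU_B(s)<B$, or $B=H$ if there is none. The controller $\sigma_z$ plays an action attaining the inner minimum for that $B$. This procedure does not use $K$, $\Lambda$, $\nu$ or $\mathcal C$.

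**Theorem 4.8.** *Let $K\ge1$, and suppose the states of a fixed set $\mathcal C$ are $(K,\Lambda)$-reachable from one another. With the learned controllers, Algorithm 1 satisfies*

$$
\big|V^{\pi_e}-\mathbb E[V^{\hat\pi}]\big|\le2\bar K\epsilon_e+2H\min\{\epsilon_e,\epsilon_c\},\qquad \bar K=\min\Big\{H,\ 9K+\frac{192H\Lambda\iota}{n_b}\Big\}.
$$

*If the states of $\mathcal C$ are $(K,\Lambda)$-reachable from every state of $\mathcal S$, and $n_b\ge96\Lambda\iota$, the bound also holds with $\bar K=21K$.*

*Sketch of proof.* We compare true and empirical travel costs through the concave map $u\mapsto u-u^2/(4B)$. Its curvature absorbs the variance term in Bernstein's inequality, so a penalty of order $1/N$ suffices. We then apply Theorem 4.2 conditionally on $\mathcal D_b$. See Appendix A.4. ∎

## 5. Lower Bound

**Theorem 5.1.** *Let $|\mathcal A|\ge|\mathcal S|\ge5$, $H\ge4$, $K\ge8$ and $\Lambda\ge8|\mathcal S|K$. For every algorithm and all $n_e,n_b\ge1$, there is an instance with an optimal expert in which the states of $\mathcal S_e$ are $(K,\Lambda)$-reachable from one another and*

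$$
V^{\pi_e}-\mathbb E[V^{\hat\pi}]\ge c\min\Big\{H,\ \frac{|\mathcal S|}{n_e}\min\Big\{H,\ K+\frac{H\Lambda}{n_b}\Big\}\Big\}.
$$

*Here $c>0$ is a universal constant. With $H\Lambda/n_b$ omitted, the bound holds even if the dynamics are known.*

*Sketch of proof.* Random shocks send the agent to forks that the demonstrations have probably missed. A wrong choice wastes order $K$ steps. It also carries a risk of permanent failure that is too small to detect from $\mathcal D_b$. See Appendix A.5. ∎

Every gap is at most $H$. Hence Theorem 4.8 with $\mathcal C=\mathcal S_e$ matches this bound up to constants and the factor $\iota$ on $H\Lambda/n_b$.

## 6. Conclusion and Future Work

The ability to travel between expert states makes the expected imitation gap independent of the horizon, under stochastic dynamics and without any bound on the spread of returns. We have also determined, up to a logarithm, the cost of learning this ability from imperfect data.

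The results are theoretical, and we report no experiments. Our policy uses memory and must reach prescribed states exactly, which may be slow when transitions are diffuse. Approximate rejoining in continuous spaces, stochastic experts and the remaining logarithm are left open.

## A. Detailed Proofs

### A.1. Proof of Proposition 3.1

**(a)** Let $\ell=\lceil\log_2(2H)\rceil\le H-1$. Take an initial state $o$ followed by $\ell$ layers of two states each. The expert action has reward one. It moves to a uniform state of the next layer, and stays put in the last layer. For every state there is also an action, with reward zero, that moves there directly.

The demonstration contains one state of each layer. Each pass of the learner from $o$ reaches the demonstrated state of layer $\ell$ with probability $2^{-\ell}$. There are at most $H$ passes, so with probability at least $1/2$ none succeeds.

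Among steps $1,\dots,H-1$, let $I$ count those at demonstrated states outside layer $\ell$, and let $J$ count those at undemonstrated states. Then $\mathbb EI+\mathbb EJ\ge(H-1)/2$.

The gap $g$ is the expected number of steps at undemonstrated states, so $g\ge\mathbb EJ$. Each step counted by $I$ leads to such a state with probability $1/2$, and no other step does. Thus $g=\mathbb EI/2$, and $3g\ge(H-1)/2$.

**(b)** Take states $o$ and $x$, with $\mu(x)=p=1/(n_e+1)$. Actions $0$ and $1$ are self-loops, and a third action switches states. Draw $\theta\in\{0,1\}$ uniformly. The expert plays $0$ at $o$ and $\theta$ at $x$. The pair $(x,\theta)$ has reward one and all others have reward zero, so $V^{\pi_e}=pH$.

If $x$ is undemonstrated, the data are independent of $\theta$, and a learner starting at $x$ earns at most $H/2$ on average. A learner starting at $o$ earns nothing unless $o$ is undemonstrated. The average gap is therefore at least

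$$
\frac H2p(1-p)^{n_e}-Hp^{n_e}\ge Hp\Big(\frac1{2e}-\frac1{16}\Big)\ge\frac{Hp}9.\qquad∎
$$

### A.2. Proof of Theorem 4.2

Write $P(\cdot\mid s)=T(\cdot\mid s,\pi_e(s))$ and $r(s)=R(s,\pi_e(s))$.

We first construct all $H$ rounds, whether or not they fit into the episode. Draw $Y_1\sim\mu$. Set $Z_t=X_t$ if round $t$ has an alarm, and $Z_t=Y_t$ otherwise. Draw $Y_{t+1}\sim P(\cdot\mid Z_t)$ with fresh randomness.

For each alarm, use separate randomness to generate a path of $\sigma_{X_t}$ from $Y_t$ until it reaches $X_t$. Let its length be $\tau_t\in\{0,1,\dots,\infty\}$, and put $\tau_t=0$ in rounds without an alarm. Inserting these paths and keeping the first $H$ steps gives an episode of $\hat\pi$.

Call an alarm *bad* if $X_t\notin\mathcal C$ or $Y_t\notin\mathcal C$. Let $F_t$ indicate that rounds $1,\dots,t$ have no bad alarm, with $F_0=1$.

**Lemma A.1.** *For every $t\le H$, the laws of $(\mathcal G_{t-1},F_{t-1},X_t,Y_t)$ and $(\mathcal G_t,F_t,X_t,Z_t)$ are invariant under swapping their last two coordinates.*

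*Proof.* The first claim holds at $t=1$, because $X_1$ and $Y_1$ are independent draws from $\mu$, independent of $\mathcal G_0$.

Suppose the first claim holds at $t$. The event of no alarm is $\{X_t,Y_t\in\mathcal G_{t-1}\}$, which is invariant under the swap. On this event the two tuples coincide. On its complement, $Z_t=X_t$, so the swap fixes the second tuple. The law of the second tuple is thus a sum of two invariant measures.

The first $t$ rounds use the last demonstration only through $X_1,\dots,X_t$. Given $\mathcal G_0$, $X_{1:t}$ and $Y_{1:t}$, the pair $(X_{t+1},Y_{t+1})$ therefore has law $P(\cdot\mid X_t)\otimes P(\cdot\mid Z_t)$. This kernel commutes with the swap, which gives the first claim at $t+1$. ∎

**Reward.** By the lemma, $Z_t$ and $X_t$ have the same law. Hence $\mathbb E\sum_{t\le H}r(Z_t)=V^{\pi_e}$.

Let $\Sigma=\min\{H,\sum_t\tau_t\}$. The expert action of round $t$ is played at step $t+\sum_{u\le t}\tau_u$, so rounds $1,\dots,H-\Sigma$ are completed within the episode. The realized return and $\sum_{t\le H}r(Z_t)$ are both sums of $H$ terms in $[0,1]$, and they share at least $H-\Sigma$ terms. Therefore

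$$
\big|V^{\pi_e}-\mathbb E[V^{\hat\pi}]\big|\le\mathbb E\Sigma\le K\,\mathbb E[\#\text{alarms}]+H\Pr(F_H=0).\tag{3}
$$

The last step conditions on the rounds and applies the assumption to each alarm that is not bad.

**Number of alarms.** By the lemma, round $t$ has an alarm with probability at most $2\Pr(X_t\notin\mathcal G_{t-1})$. Each event $X_t\notin\mathcal G_{t-1}$ adds one state to $\mathcal G$. So

$$
\mathbb E[\#\text{alarms}]\le2\,\mathbb E|\mathcal G_H\setminus\mathcal G_0|=2\sum_sq(s)(1-q(s))^{n_e-1}=2\epsilon_e.
$$

**Bad alarms.** The previous display gives $\Pr(F_H=0)\le2\epsilon_e$. The lemma also gives

$$
\Pr(F_H=0)\le2\sum_t\Pr\big(F_{t-1}=1,\ \text{alarm in round }t,\ X_t\notin\mathcal C\big).
$$

The events in this sum are disjoint, and each implies that $X$ visits $\mathcal S\setminus\mathcal C$. Hence $\Pr(F_H=0)\le2\epsilon_c$. Substituting into (3) proves the theorem. ∎

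### A.3. Proofs of Corollary 4.3 and Proposition 4.4

For $u\in[0,1]$, the quantity $ku(1-u)^{k-1}$ is a binomial probability and so is at most one. Thus $\epsilon_e\le|\mathcal S|/n_e$ and $\omega(k-1)\le|\mathcal S|/k$.

**Corollary 4.3.** The first claim follows because $\epsilon_c=0$ when $\mathcal C=\mathcal S_e$.

For a class $\Pi$, let $\Pi_t$ consist of the policies consistent with the first $n_e-1$ demonstrations and the first $t$ actions of the last. Redefine $\mathcal G_t$ as the set of states where all policies in $\Pi_t$ agree, and play their common action. In a round without an alarm, $\Pi_t=\Pi_{t-1}$. So Lemma A.1 holds with $\Pi_t$ in place of $\mathcal G_t$. The proof of Theorem 4.2 then applies with $\epsilon_e$ replaced by $\sum_t\Pr(X_t\notin\mathcal G_{t-1})$.

To bound this sum, read all demonstrations in order. Call a position a surprise if the policies consistent with all earlier positions disagree there. By definition of $d$, there are at most $d$ surprises. Additional earlier demonstrations can only reduce the number of surprises in a given trajectory. The last demonstration therefore has the smallest expected number, which is at most $d/n_e$. ∎

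**Proposition 4.4.** Let $\mathcal G_0$ be the set of initial states of the first $n_e-1$ demonstrations. Raise an alarm if $X_1$ or $Y_1$ is outside $\mathcal G_0$. Without an alarm, replay a demonstration starting at $Y_1$. With an alarm, take a logged transition from $Y_1$ to $X_1$ and replay $X$. If there is no such transition, act arbitrarily.

The first step of Lemma A.1 gives $Z_1\sim\mu$, so a full replay from $Z_1$ has mean return $V^{\pi_e}$. An alarm has probability at most $2\omega(n_e-1)$, and a successful transfer changes the return by at most one.

A missing transition changes the return by at most $H$. Splitting according to whether $Y_1$ or $X_1$ caused the alarm, this has probability at most

$$
\omega(n_e+n_s-1)+\omega(n_e-1)\,\omega(n_s)\le2\omega(n_e+n_s-1).
$$

The inequality is Chebyshev's association inequality, applied to two nonincreasing functions of $\mu(s)$ with $s\sim\mu$. ∎

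### A.4. Proof of Theorem 4.8

**Step 1: a comparison principle.** For a kernel $Q$ and costs $c(s,a)\ge1$, define

$$
\Gamma f(s)=\min\big\{B,\ \min_a[c(s,a)+Q_{s,a}f]\big\}.
$$

Fix a set of boundary states. Suppose $f\le g$ on the boundary, and $f\le\Gamma f$ and $g\ge\Gamma g$ off it. We claim that $f\le g$ everywhere.

Otherwise let $\Delta=\max(f-g)>0$, and among the maximizers choose $s$ with the least $g(s)$. This state is off the boundary, and $g(s)<f(s)\le B$. Hence $g(s)\ge c(s,a)+Q_{s,a}g$ for some $a$. Since $f(s)\le c(s,a)+Q_{s,a}f$, we get $\Delta\le Q_{s,a}(f-g)$. So every successor of $(s,a)$ is a maximizer. But $Q_{s,a}g\le g(s)-1$, which contradicts the choice of $s$.

For boundary values in $[0,B]$, monotone iteration from zero produces a solution of $f=\Gamma f$ off the boundary, with values in $[0,B]$. Comparison shows that it is unique. Since $\Gamma(f+u)\le\Gamma f+u$ for constants $u\ge0$, the solution is also 1-Lipschitz in its boundary values.

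**Step 2: concentration.** Let $\phi(u)=u-u^2/(4B)$. On $[0,B]$ its derivative lies in $[1/2,1]$, and $\phi(B)=3B/4$.

Condition on the counts. Fix a pair $(s,a)$ with $N=N(s,a)\ge1$, and omit it from subscripts. Let $f:\mathcal S\to[0,B]$ be independent of the successors sampled at this pair, and let $v$ be its variance under $T$. Then

$$
\phi(Tf)-T\phi(f)=\frac v{4B}.
$$

The variance of $\phi(f)$ is at most $v$. By Bernstein's inequality, each one-sided deviation of the empirical mean of $f$, or of $\phi(f)$, is at most

$$
\sqrt{\frac{2v\iota}N}+\frac{2B\iota}{3N}\le\frac v{4B}+\frac{3B\iota}N=\frac v{4B}+\frac\beta2
$$

with probability at least $1-e^{-\iota}$. Since $\phi$ is increasing and 1-Lipschitz, each of the following inequalities holds with that probability:

$$
\hat T\phi(f)\le\phi(Tf)+\beta/2,\tag{4}
$$

$$
T\phi(f)\le\phi(\hat Tf)+\beta/2.\tag{5}
$$

**Step 3: the good event.** Fix a target $z$. Let $W_B$ solve (2) with the true kernel $T$ and costs $1+2\beta$. It depends on the data only through the counts.

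For $s\ne z$, let $U_B^{s,u}$ solve (2) with $s$ made an additional boundary state of value $u$. Given the counts, it is independent of the successors sampled at $s$.

Consider the event that the following hold for all $B$ and all $(s,a)$ with $s\ne z$:

- If $n_b\nu(s,a)\ge8\iota$, then $N(s,a)\ge n_b\nu(s,a)/2$.
- If $N(s,a)\ge1$, then (4) holds for $W_B$.
- If $N(s,a)\ge1$, then (5) holds for $U_B^{s,u}$ for every $u\in\{0,\frac14,\frac12,\dots,B\}$.

For each pair, the first condition fails with probability at most $e^{-\iota}$ by the Chernoff bound. There are at most $1+\sum_{B\le H}(4B+2)\le7H^2$ conditions per pair. So the event holds for all targets simultaneously with probability at least $1-1/H$. We work on this event in Steps 4 and 5.

By uniqueness, $U_B=U_B^{s,U_B(s)}$. Rounding $U_B(s)$ to the grid changes this function by at most $1/8$. Thus, whenever $N(s,a)\ge1$,

$$
T_{s,a}\phi(U_B)\le\phi(\hat T_{s,a}U_B)+\beta(s,a)/2+1/4.\tag{6}
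$$

An unsampled action has $\beta>B$. So at a state where $U_B$ or $W_B$ is below $B$, the corresponding minimizing action has been sampled.

**Step 4: the planned cost is small.** Let $s\ne z$. If $W_B(s)<B$, take its minimizing action. The bound $\phi'\ge1/2$ and (4) give

$$
2\phi(W_B(s))\ge2\phi(TW_B)+1+2\beta\ge1+\beta+\hat T[2\phi(W_B)].
$$

If $W_B(s)=B$, then $2\phi(W_B(s))\ge B$. Step 1 now gives $U_B\le2\phi(W_B)\le2W_B$.

For every action at $s\ne z$, we have $W_B(s)\le\min\{B,1+2\beta\}+TW_B$. Also,

$$
\min\{B,1+2\beta(s,a)\}\le1+\frac{24B\iota}{n_b\nu(s,a)}.
$$

This follows from the count condition when $n_b\nu(s,a)\ge8\iota$. Otherwise the right side exceeds $B$. Summing along a route from Definition 4.7 shows that, if $z$ is $(K,\Lambda)$-reachable from $x$, then

$$
U_B(x)\le2K+\frac{48B\Lambda\iota}{n_b}.\tag{7}
$$

**Step 5: the true cost is small.** Let $B$ be the selected cap, and write $U=U_B$. At $s\ne z$ with $U(s)<B$, the action of $\sigma_z$ satisfies

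$$
\phi(U(s))\ge\phi(\hat TU)+\frac{1+\beta}2\ge T\phi(U)+\frac14,
$$

where the second inequality is (6).

Let $\tau'$ be the hitting time of $\{z\}\cup\{U=B\}$ under $\sigma_z$. Then $\phi(U(s_{t\wedge\tau'}))+(t\wedge\tau')/4$ is a nonnegative supermartingale. Hence

$$
\mathbb E\tau'+3B\Pr(U(s_{\tau'})=B)\le4U(x).
$$

By the choice of $B$, either the set $\{U=B\}$ is empty or $B=H$. In both cases, the hitting time $\tau$ of $z$ satisfies

$$
\mathbb E\min\{\tau,H\}\le4U(x).\tag{8}
$$

**Step 6: conclusion.** Let $\hat K$ be the maximum over $x,z\in\mathcal C$ of $\mathbb E[\min\{\tau,H\}\mid\mathcal D_b]$. Always $\hat K\le H$. On the good event, (7) and (8) give $\hat K\le8K+192H\Lambda\iota/n_b$. The complement contributes at most $1\le K$ to its mean, so $\mathbb E\hat K\le\bar K$. Applying Theorem 4.2 conditionally on $\mathcal D_b$ and averaging proves the first claim.

Under the assumptions of the second claim, (7) gives $\max_sU_B(s)\le2K+B/2$ for every $B\le H$. The right side is less than $B$ at $B_0=\lfloor4K\rfloor+1\le5K$. So the selected cap is at most $5K$, which is also true trivially if $B_0>H$. By (8), $\hat K\le20K$ on the good event, and therefore $\mathbb E\hat K\le21K$. ∎

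### A.5. Proof of Theorem 5.1

**Construction.** Write $S=|\mathcal S|$, and set

$$
m=\Big\lfloor\frac{S-2}3\Big\rfloor\ge\frac S7,\qquad k=\frac{\min\{K,H\}}4\ge1,
$$

$$
p=\min\Big\{\frac m{8n_eH},\frac1{6k}\Big\},\qquad \eta=\min\Big\{\frac12,\frac\Lambda{32n_b}\Big\}.
$$

The states are a hub, an absorbing dead state, forks $x_1,\dots,x_m$, and corridors $u_{j,0},u_{j,1}$ for each $j$. Any remaining states are unreachable. Surplus actions duplicate those described below. Draw $\theta$ uniformly from $\{0,1\}^m$.

From any live state, a *shock* occurs with probability $p$, and the next state is then a uniform fork. Without a shock, the transitions are as follows.

- At the hub, the action selects any of the $3m+1$ live states as the next state.
- At $x_j$, action $a\in\{0,1\}$ leads to $u_{j,a}$, with one exception. An independent flag is raised with probability $\eta$. If it is raised and $a\ne\theta_j$, the next state is dead.
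- A corridor leads to the hub with probability $1/k$, and otherwise to itself.

The initial state is a uniform fork with probability $p$, which we also count as a shock. Otherwise it is the hub. The reward is zero at the dead state and at the wrong corridors $u_{j,1-\theta_j}$, and one elsewhere. The expert stays at the hub and plays $\theta_j$ at $x_j$. It always earns $H$, so it is optimal.

Let $\nu$ give mass $4/\Lambda$ to each of the $2m$ fork-action pairs. The remaining mass is at least $1/2$. Spread it uniformly over the $3m+1$ hub actions and one action at each corridor. Each of these pairs has mass at least $1/(10m+2)\ge1/(4S)$.

**Reachability.** To reach $z\in\mathcal S_e$ from an expert state, follow the expert to the hub and select $z$. Start a new attempt after each shock.

An attempt uses at most one fork step, at most one hub step, and at most $k$ corridor steps in expectation. It is interrupted with probability at most $p(k+2)\le1/2$, so at most two attempts are needed in expectation. Hence

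$$
\mathbb E\tau\le2(k+2)\le K,\qquad \mathbb E\sum_{t<\tau}\frac1{\nu(s_t,a_t)}\le\frac\Lambda2+8S(k+1)\le\Lambda.
$$

**Hidden forks.** All probabilities below include $\theta$, the data and the test episode. Call $x_j$ *hidden* if no shock in $\mathcal D_e$ lands on it and no sample of $\mathcal D_b$ at $x_j$ has a raised flag. This event is independent of $\theta$.

If $x_j$ is hidden, flipping $\theta_j$ changes neither the data nor the test episode up to the first action at $x_j$. That action is therefore wrong with conditional probability $1/2$.

Let $H'=\lfloor H/2\rfloor$, and let $M$ count the hidden forks visited during the first $H'$ test steps. Consider a wrong action at such a first visit, at step $h\le H'$. With probability at least $5/6$, no shock follows. Two cases then remain.

- With probability $\eta$, the agent dies and loses at least $H/2$.
- With probability $1-\eta\ge1/2$, it enters a wrong corridor. It leaves at each step with a probability $\lambda\in[1/k,\,7/(6k)]$. Since $H-h\ge2k$, the expected loss during this stay is $(1-(1-\lambda)^{H-h})/\lambda\ge k/2$.

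Losses assigned to different forks occupy disjoint steps. The average gap $g$ therefore satisfies

$$
g\ge\frac12\cdot\frac56\Big(\frac{\eta H}2+\frac k4\Big)\mathbb EM\ge\frac{k+\eta H}{10}\,\mathbb EM.\tag{9}
$$

**Counting visits.** If the agent is dead at step $H'$ with probability at least $1/4$, then $g\ge H/8$ and we are done. Assume otherwise.

Draw shock variables for every test step, and ignore them after death. Let $\xi_h$ be the fraction of forks that are hidden and are not the destination of a test shock before step $h$. A union bound gives

$$
\mathbb E\xi_h\ge1-\frac{(n_e+1)Hp}m-\frac{8n_b\eta}\Lambda\ge\frac12.
$$

For $h\le H'$, consider the event that the agent is alive before step $h$ and a shock places it at one of these forks at step $h$. Its probability is at least $p(\mathbb E\xi_h-1/4)\ge p/4$. Such events involve distinct forks, so $\mathbb EM\ge pH'/4\ge pH/12$. By (9),

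$$
g\ge\frac{pH(k+\eta H)}{120}.
$$

If $p=1/(6k)$, this is at least $H/720$. Otherwise it equals $m(k+\eta H)/(960n_e)$. The claimed rate then follows from $m\ge S/7$ and

$$
k+\eta H\ge\frac1{32}\min\Big\{H,\ K+\frac{H\Lambda}{n_b}\Big\}.
$$

Some fixed $\theta$ has gap at least the average $g$.

Finally, the same argument applies with $\eta=0$. The dynamics then do not depend on $\theta$, which proves the statement for known dynamics. ∎
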